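# WHEN DOES GENERALIZED CROSS-VALIDATION BEAT LEAST SQUARES?

Claude

*Autonomous unpublished manuscript*

Short title: G.C.V. versus Least Squares

AMS Subject Classification: Primary 62J07, 62C20; Secondary 62C15

Keywords and Phrases: $C_L$; generalized cross-validation; minimax estimates; nil-trace linear estimates; ridge regression; Stein estimates.

## SUMMARY

Li (1983) described three estimates that may be reported after generalized cross-validation (G.C.V.): the selected linear estimate, its nil-trace version, and its Stein version. For ridge regression with $n$ normal observations and $p$ variables, we ask when each has smaller risk than least squares at every parameter value. Up to absolute constants, the answer depends on the design only through
$$r=\operatorname{tr}(X'X)^{-1}\big/\lambda_{\max}\big((X'X)^{-1}\big).$$
For the first two estimates the threshold for $r$ is $p^{3/4}+p^{3/2}n^{-1/2}$. For the Stein version it is $\min\{p^{3/4},(n-p)^{1/2}\}$, provided that $n-p$ exceeds a multiple of $\log p$. For Mallows' $C_L$ it is $p^{3/4}$. Both directions hold for every design in finite samples. For large designs with independent entries, five observations per variable suffice for ordinary G.C.V. to dominate least squares, and fewer than four do not. The Stein version dominates at every ratio greater than one.

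## 1. Introduction

Ridge regression was introduced with the guarantee that some value of the ridge parameter improves on least squares (Hoerl and Kennard 1970). That value is unknown, and it is commonly replaced by the one that G.C.V. selects (Craven and Wahba 1979; Golub, Heath and Wahba 1979). We study whether the guarantee survives.

Let $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p<n$ and $\varepsilon\sim N(0,\sigma^2I)$. Put $\nu=n-p$ and $M(h)=X(X'X+hI)^{-1}X'$. Let $\hat h$ be a measurable minimizer of
$$\mathrm{GCV}(h)=\frac{n\|y-M(h)y\|^2}{(n-\operatorname{tr}M(h))^2},\qquad 0\le h\le\infty. \tag{1.1}$$
Write $y^*=M(0)y$ for the least squares fit and $\hat\sigma^2=\|y-y^*\|^2/\nu$.

Section 6 of Li (1983) offers three options when $\sigma^2$ is unknown. After projection on the column space of $X$, each has the form
$$y^*-\kappa\,\big(y^*-M(\hat h)y\big). \tag{1.2}$$
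The ordinary estimate $\hat\mu$, the nil-trace estimate $\bar\mu$ and the Stein estimate $\tilde\mu$ correspond respectively to
$$\kappa=1,\qquad \kappa=\frac{n}{n-\operatorname{tr}M(\hat h)},\qquad \kappa=\frac{\hat\sigma^2\,(n-\operatorname{tr}M(\hat h))}{\|y-M(\hat h)y\|^2}. \tag{1.3}$$
For any of them define the excess risk
$$\mathcal E=\sigma^{-2}E\|\text{estimate}-X\beta\|^2-p .$$
The estimate *dominates* least squares if $\mathcal E<0$ for all $\beta$ and $\sigma$. It is then minimax.

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $X'X$, and put
$$r=\sum_{i=1}^p\frac{\lambda_1}{\lambda_i},\qquad T_0=\sum_{i=1}^p\frac{\lambda_1^2}{\lambda_i^2}+\frac{\lambda_1^2\,\beta'(X'X)^{-1}\beta}{\sigma^2},\qquad \Theta=\frac{r^2}{T_0+r}. \tag{1.4}$$
Thus $1\le r\le p$.

**Example 1. Orthogonal design.** Here $r=p$ and $\hat\mu=(1-p\hat\sigma^2/\|y^*\|^2)_+\,y^*$. This is of James–Stein type, so domination is a classical matter. See Tibshirani and Rosset (2019) for the corresponding case of $C_L$.

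**Example 2. One near collinearity.** If $\lambda_2=\dots=\lambda_p=L\lambda_1$, then $r=1+(p-1)/L$. This is the least $r$ possible with condition number $L$.

**Example 3. Spline-like spectra.** Suppose the $j$th largest eigenvalue lies between fixed multiples of $j^{-2k}$, as for smoothing splines on a regular grid. Then $r$ is of order $p$, although the condition number is of order $p^{2k}$.

Earlier work falls into two groups. Strawderman (1978), Casella (1980), and Maruyama and Strawderman (2005) obtained minimax ridge rules by designing the ridge parameter for that purpose. These rules do not minimize (1.1), and Li regarded his own approach as separate from this line of work.

The second group studies the criteria in everyday use. It contains asymptotic optimality theorems (Li 1986; Xie, Kou and Brown 2012; Patil, Wei, Rinaldo and Tibshirani 2021) and oracle inequalities (Kneip 1994; Cauchois, Ali and Duchi 2021). Bellec and Yang (2020) reduced the remainder to a multiple of $\sigma^2$ by aggregating ridge estimates. Such bounds cannot give domination, since the advantage of the best ridge estimate tends to zero as $\|\beta\|\to\infty$. A direct use of Stein's (1981) identity is also unavailable. Cross-validation criteria can have several local minima (see Stephenson, Frangella, Udell and Broderick 2021), and the selected estimate can jump. We know of no earlier characterization of the designs on which G.C.V. or $C_L$ dominates least squares.

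Section 2 explains the thresholds informally. Section 3 treats $\hat\mu$, $\bar\mu$ and $C_L$, and Section 4 treats $\tilde\mu$. Section 5 gives numerical boundaries for designs with independent entries. The proofs are collected in Section 6. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

We have not evaluated these constants, and our proofs would make $C$ large. We consider only the loss used by Li, and we do not treat the modified criterion of his Section 7.

## 2. The two ends of the ridge path: heuristics

Take $\sigma=1$ and use the singular coordinates of $X$, with $\Lambda=\operatorname{diag}(\lambda_i)$. When the signal is strong, $\hat h$ is small and $\hat\mu$ is close to
$$y^*-\frac{\hat\sigma^2\operatorname{tr}\Lambda^{-1}}{\|\Lambda^{-1}y^*\|^2}\,\Lambda^{-1}y^*.$$
This is Li's simplified Stein estimate for the matrix $\Lambda^{-1}$; compare Berger (1976). Once $r$ and $\nu$ exceed a constant, it gains an amount of order $\Theta$ over least squares. One might therefore expect a constant threshold for $r$.

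The obstruction lies at the other end of the path. Put a signal of squared length about $p$ in the direction belonging to $\lambda_1$. The estimate $0$, given by $h=\infty$, is then about as good as least squares, while small values of $h$ gain only $r^2/p$. The criterion has two distant minima of nearly equal depth. Choosing between them is a preliminary test, of the kind known to spoil minimaxity (Sclove, Morris and Radhakrishnan 1972), and it costs about $p^{1/2}$. Equating $r^2/p$ with $p^{1/2}$ gives $r=p^{3/4}$.

For $\nu\ge p$, G.C.V. has a further cost of order $p^2/\nu$, because it continues to prefer $h=\infty$ until the squared signal length reaches about $p+p^2/\nu$. The Stein multiplier in (1.3) reverses the sign of this term. If the distant minimum removes $k\le\min(p,\nu)$ degrees of freedom, $\tilde\mu$ gains about $r^2/k+k^2/\nu$ and loses about $k^{1/2}$. The least favorable $k$ is of order $\min(p,\nu^{2/3})$.

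## 3. The ordinary and nil-trace estimates

**Theorem 3.1.** *Let $\tau=p^{3/4}+p^{3/2}n^{-1/2}$. The following hold for $\hat\mu$ and for $\bar\mu$, for every design.*

*(i) If $r\ge C\tau$, then $\mathcal E\le-c\,\Theta<0$ for all $\beta,\sigma$.*

*(ii) If $r\le c\tau$, then $\sup_\beta\mathcal E\ge c\,(p^{1/2}+p^2/n)$.*

*(iii) If $n\ge2p$, then $\sup_\beta\mathcal E\le C\,(p^{1/2}+p^2/n)$, whatever the value of $r$.*

For $n\ge2p$, parts (ii) and (iii) give the exact order of the damage below the threshold.

When $\sigma$ is known, one may instead minimize Mallows' (1973) criterion $\|y-M(h)y\|^2+2\sigma^2\operatorname{tr}M(h)$. Here $n=p$ is allowed.

**Theorem 3.2.** *For ridge regression tuned by $C_L$, Theorem 3.1 holds with $\tau=p^{3/4}$, with the terms $p^2/n$ deleted, and without the restriction $n\ge2p$.*

Thus $C_L$ dominates least squares whenever $\lambda_p/\lambda_1\le cp^{1/4}$, and Example 2 shows that the exponent $1/4$ cannot be raised. It also dominates in the badly conditioned Example 3 for all large $p$. The same statements hold for G.C.V. when $n\ge p^{3/2}$.

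## 4. The Stein estimate

**Theorem 4.1.** *Let $m=\min(p,\nu^{2/3})$, so that $m^{3/4}=\min(p^{3/4},\nu^{1/2})$. Assume $\nu\ge C\log(2p)$. The following hold for $\tilde\mu$, for every design.*

*(i) If $r\ge Cm^{3/4}$, then $\mathcal E\le-c\,\Theta<0$ for all $\beta,\sigma$.*

*(ii) If $r\le cm^{3/4}$, then $\sup_\beta\mathcal E\ge c\,m^{1/2}$.*

*(iii) Whatever the value of $r$, $\sup_\beta\mathcal E\le C\,m^{1/2}$.*

The estimates $\hat\mu$ and $\tilde\mu$ use the same $\hat h$ and differ only in the scalar $\kappa$. Yet when $n=2p$, this scalar lowers the threshold from order $p$ to order $p^{1/2}$. It also lowers the largest excess risk over all designs from order $p$ to order $p^{1/3}$. Both figures are smaller than those of $C_L$, which is given the true variance.

## 5. Designs with independent entries

When $r$, $p$ and $n$ are comparable, the constants in Theorem 3.1 decide the outcome. Suppose that $p/n\to\gamma\in(0,1)$ and

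**(A)** the eigenvalue distribution of $X'X/n$ tends to the Marchenko–Pastur law with ratio $\gamma$, and its extreme eigenvalues tend to $(1\pm\sqrt\gamma)^2$.

Condition (A) holds almost surely when the entries of $X$ come from an i.i.d. array with mean 0, variance 1 and finite fourth moment (Marchenko and Pastur 1967; Bai and Yin 1993).

**Theorem 5.1.** *Under (A), the following hold for all large $n$.*

*(i) For every $\gamma<1$, $\tilde\mu$ dominates least squares.*

*(ii) If $\gamma\le1/5$, $\hat\mu$ dominates least squares.*

*(iii) If $\gamma>1/4$, it does not, and indeed $\liminf n^{-1}\sup_\beta\mathcal E>0$.*

The range $1/5<\gamma\le1/4$ is left open. Part (iii) is compatible with the optimality theorem of Patil et al. (2021), which concerns prediction at a new random point with $\beta$ fixed independently of $X$. Domination concerns every $\beta$ for the given $X$.

## 6. Proofs

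### 6.1. Notation and three lemmas

By scale equivariance take $\sigma=1$, and rescale $h$ so that $\lambda_1=1$. In singular coordinates the data are $y_i=\mu_i+\varepsilon_i$, $1\le i\le p$, together with an independent $s=\hat\sigma^2\sim\chi^2_\nu/\nu$. From now on $y$ and $\varepsilon$ denote these $p$-vectors. Put $x=y/\sqrt s$, $a_i=h/(h+\lambda_i)$, and
$$N=\sum a_i,\qquad R=\sum a_i^2x_i^2,\qquad W=\sum a_i(\varepsilon_iy_i-1),\qquad T=\sum x_i^2/\lambda_i^2 .$$
Then $sT$ is independent of $s$ and has mean $T_0$. The selected $\hat h$ maximizes
$$\Phi(h)=(\nu+N)^2/(\nu+R),$$
and the multipliers (1.3) are $1$, $n/(\nu+N)$ and $(\nu+N)/(\nu+R)$.

Write the estimate as $y-g$, where $g_i=\kappa a_iy_i$ at $h=\hat h$. Then $\mathcal E=ED$, with
$$D=\|g\|^2-2\langle\varepsilon,g\rangle=s\kappa^2R-2\kappa N-2\kappa W. \tag{6.1.1}$$
Since $a_1/\lambda_i\le a_i\le h/\lambda_i$,
$$a_1r\le N\le hr,\qquad a_1^2T\le R\le h^2T. \tag{6.1.2}$$
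Since $\Phi(\hat h)\ge\Phi(0)=\nu$, at $\hat h$ we have
$$R\le2N+N^2/\nu\le2pn/\nu. \tag{6.1.3}$$
Let $q=p(n/\nu)^3\le(2p)^4$. As $\kappa\le n/\nu$, we get $\|g\|^2\le2sq$, and hence $(ED^2)^{1/2}\le Cq$.

We shall also use
$$H:=\Phi(\hat h)-\nu\ \ge\ H_0:=\frac{r^2}{3(T+r)}. \tag{6.1.4}$$
To see this, take $h=r/(2T+2r)\le1/2$ and $u=hr$. By (6.1.2), $N\ge2u/3$ and $R\le u/2$, so $\Phi(h)-\nu\ge5u/6$. Note that $H_0\ge\Theta/12$ when $s\ge1/2$ and $sT\le2T_0$, and that $P(sT\le2T_0)\ge1/2$.

Finally, let $B=\{sT<T_0/4\}$. The variable $(sT)^{1/2}$ is a 1-Lipschitz function of $\varepsilon$, so its variance is at most 1. Gaussian concentration therefore gives $P(B)\le e^{-cT_0}$ for $T_0\ge32$.

The first lemma is a maximal inequality of the type familiar for ordered smoothers (Li 1983, Lemma 8.6.1; Kneip 1994).

**Lemma 6.1.1.** *For $0<\theta\le1$ there is a random variable $Z_\theta\ge0$, with $P(\theta Z_\theta>t)\le Ce^{-ct}$, such that $|W|\le\theta(sR+N)+Z_\theta$ for all $h$.*

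*Proof.* Since $1\ge a_1\ge\dots\ge a_p\ge0$, partial summation gives
$$\sum a_i\xi_i\le\max_{0\le j\le p}\sum_{i\le j}\xi_i .$$
If the $\xi_i$ are independent with $Ee^{u\xi_i}\le1$, the supermartingale inequality shows that this maximum exceeds $t$ with probability at most $e^{-ut}$. Now $Ee^{u(\varepsilon_i^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. Taking $\xi_i=\pm(\varepsilon_i^2-1)-\theta/2$ and $u=\theta/4$, we obtain, for all $h$,
$$\Big|\sum a_i(\varepsilon_i^2-1)\Big|\le\theta N/2+Z',\qquad P(Z'>t)\le2e^{-\theta t/4}. \tag{6.1.5}$$

The Gaussian process $\sum a_i\mu_i\varepsilon_i$ has variance $v(h)=\sum a_i^2\mu_i^2$, and its covariance at $h\le h'$ is at least $v(h)$. Slepian's (1962) inequality says that, for centered Gaussian processes with equal variances, larger covariances increase the probability of staying below any boundary. Comparison with Brownian motion at time $v(h)$ gives
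$$\Big|\sum a_i\mu_i\varepsilon_i\Big|\le\theta v(h)/6+Z'',\qquad P(Z''>t)\le2e^{-\theta t/3}.$$
Moreover $v(h)\le2sR+2\sum a_i\varepsilon_i^2\le2sR+3N+2Z'$. Take $Z_\theta=2Z'+Z''$. □

Next we isolate a smooth branch of the estimate, to which Stein's identity applies. Fix a small absolute constant $\eta\le1/20$ and put $h_1=\eta\min(1,\nu/r)$. Let $\chi$ be a smooth nondecreasing function of $h_1T/r$, equal to 0 below 3 and to 1 above 4. In the next two lemmas, the case of $\bar\mu$ carries the additional assumption $p\le\eta\nu$.

**Lemma 6.1.2.** *Suppose $r,\nu\ge C$. If $T\ge2r/h_1$, then $\Phi$ has a unique maximizer $h_0$ on $[0,h_1]$, at which $\kappa\le2$ and $N,R\le2r^2/T$. Define*
$$g_i^0=\chi\,\kappa(h_0)\,a_i(h_0)\,y_i,\qquad D^0=\|g^0\|^2-2\langle\varepsilon,g^0\rangle,$$
*with $g^0=0$ when $\chi=0$. If $T_0\ge32r/h_1$, then $ED^0\le-cr^2/T_0$.*

*Proof.* Let a dot denote $h\,d/dh$, so that $\dot a_i=a_i(1-a_i)$. On $(0,h_1]$ we have $a_i\le\eta$ and $N\le\eta\nu$. Hence
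$$(1-\eta)N\le\dot N\le N,\qquad 2(1-\eta)R\le\dot R\le2R,\qquad \ddot N\le\dot N,\qquad \ddot R\ge(2-3\eta)\dot R .$$
The sign of $\dot\Phi$ is opposite to that of
$$F=\log\frac{\dot R\,(\nu+N)}{2\dot N\,(\nu+R)},$$
and $F\to-\infty$ as $h\to0$. Wherever $F\le0$, we have $(1-\eta)R/(\nu+R)\le\eta$, so $R\le2\eta\nu$. At such points (6.1.2) gives $F=\log(hT/r)+O(\eta)$. Since $h_1T/r\ge2$, it follows that $F(h_1)>0$.

At any zero of $F$,
$$\dot F=\frac{\ddot R}{\dot R}-\frac{\ddot N}{\dot N}-\frac{\dot N}{\nu+N}\ge1-4\eta .$$
So the zero $h_0$ is unique and depends smoothly on $x$. At $h_0$, both $N$ and $R$ equal $(1+O(\eta))r^2/T$, and $\kappa=1+O(\eta)$.

Write $d_i=x_i\,\partial/\partial x_i$. At fixed $h$,
$$\sum|d_iF|\le4,\qquad \sum|d_i\log\kappa|\le2,\qquad |\dot\kappa/\kappa|\le3 .$$
Therefore, along $h=h_0(x)$, we have $\sum|d_i\log h_0|\le5$ and $\sum|d_i\log\kappa|\le17$. For fixed $s$,
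$$\frac{\partial g_i^0}{\partial y_i}=\kappa a_i\Big[\chi\big\{1+d_i\log\kappa+(1-a_i)\,d_i\log h_0\big\}+d_i\chi\Big].$$
This is bounded, and $d_i\chi\ge0$. Thus $\operatorname{div}g^0\ge\chi\kappa(N-22a_1)\ge\chi\kappa N(1-22/r)$. For small $\eta$ and large $r$, Stein's identity $E\langle\varepsilon,g^0\rangle=E\operatorname{div}g^0$ yields
$$ED^0\le E\big[(1.1s-1.8)\,\chi r^2/T\big].$$

The event $B^c\cap\{sT\le2T_0,\ |s-1|\le1/2\}$ has probability at least $1/4$. On it $\chi=1$ and the integrand is at most $-cr^2/T_0$. The integrand is positive only if $s>3/2$. Since $\chi r^2/T\le r$, it is then at most $1.1s\,(4sr^2/T_0+r1_B)$. This contributes at most $C(r^2/T_0)\,E[s^2;\,s>3/2]$, which is absorbed for large $\nu$. □

Observe that $g=g^0$ whenever $\chi=1$ and $\hat h\le h_1$, and that $(E(D^0)^2)^{1/2}\le Cq$.

**Lemma 6.1.3.** *Let $K=64/\eta^2$. If $r\ge C$, $\nu\ge C\log(2p)$ and $T_0\ge Kq$, then $\mathcal E\le-c\Theta$.*

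*Proof.* We have $h_1\ge\eta\nu/n$, so $T_0\ge32r/h_1$. Suppose $T\ge8q/\eta^2$. Then $\chi=1$, and (6.1.2) and (6.1.3) give $a_1(\hat h)\le\eta\nu/(2n)\le h_1/2$. Hence $\hat h\le h_1$ and $D=D^0$.

With $u=T_0/q\ge K$,
$$P(T<8q/\eta^2)\le P(B)+P(s>\eta^2u/32)\le e^{-cT_0}+e^{-c\nu u}.$$
By the Cauchy–Schwarz inequality,
$$T_0\,|ED-ED^0|\le CT_0^2e^{-cT_0}+Cq^2ue^{-c\nu u}\le C .$$
Since $r$ is large, Lemma 6.1.2 completes the proof. □

### 6.2. Proof of Theorem 3.1 (i) and (iii)

Suppose $\nu\ge p$. At $\hat h$ we have $R\le3p$ and $\nu+R=(\nu+N)^2/(\nu+H)$. As $H\ge H_0$ and $H_0\le\nu$,
$$R-2N\le-\frac{\nu H}{\nu+H}+\frac{p^2}{\nu}\le-\frac{H_0}{2}+\frac{p^2}{\nu}.$$
For $\hat\mu$, (6.1.1) reads $D=s(R-2N)+2(s-1)N-2W$. Lemma 6.1.1 with $\theta=p^{-1/2}$ gives $E|W|\le C\sqrt p$, and $pE|s-1|\le\sqrt{2p}$. Consequently
$$\mathcal E\le-c\Theta+C(\sqrt p+p^2/n). \tag{6.2.1}$$
For $\bar\mu$ we have $0\le\kappa-1\le p/\nu$. By (6.1.1) this changes $ED$ by at most $Cp^2/\nu$, so (6.2.1) holds again. This proves (iii).

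Now let $r\ge C_0\tau$ with $C_0$ large. Since $r\le p$, we have $n\ge C_0^2p$. Thus $p\le\eta\nu$ and $q\le8p$, and Lemma 6.1.3 covers $T_0\ge Kq$. For $T_0<Kq$,
$$\Theta\ge cr^2/p\ge cC_0^2(\sqrt p+p^2/n),$$
and (6.2.1) gives (i). □

### 6.3. Proof of Theorem 4.1 (i) and (iii)

At $\hat h$ put $V=\kappa N$ and $G=2V-\kappa^2R$. From $\Phi=\kappa(\nu+N)=\kappa^2(\nu+R)$ we obtain
$$V=H+\nu(1-\kappa),\qquad G=H+\nu(1-\kappa)^2 .$$
In particular $G\ge H_0$ and $\kappa^2R\le2V$. Considering $\kappa\ge1$ and $\kappa<1$ separately, we find
$$V\le G+\min\{p,(\nu G)^{1/2}\}. \tag{6.3.1}$$
Also $\kappa\ge\nu/(\nu+N)\ge\nu/n$, and
$$D=-sG+2(s-1)V-2\kappa W .$$

Fix a small absolute constant $\delta$. Let $\Omega$ be the event that $|s-1|\le\delta$ and
$$Z_{\delta2^{-j}}\le\delta2^j\nu\quad\text{for all integers }0\le j\le1+\log_2(n/\nu).$$
By Lemma 6.1.1 and the assumption on $\nu$, we have $P(\Omega^c)\le e^{-c\nu}\le\min(q^{-4},1/4)$. We claim that on $\Omega$, for every $0<\theta\le\delta$,
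$$D\le-G/2+C\big\{\min(\theta p,\theta^2\nu)+Z_\theta+\nu(s-1)^2\big\}. \tag{6.3.2}$$

Suppose first that $\kappa\notin[1/2,2]$. Then $G\ge\nu/4$ and $V\le3G$. If $\kappa<1/2$, choose $j$ with $2^{-j}\le\kappa<2^{1-j}$, so that
$$\kappa|W|\le\delta\kappa^2(sR+N)+2\delta\nu .$$
If $\kappa>2$, then $N>\nu$, and $j=0$ gives $\kappa|W|\le\delta\kappa(sR+2N)$. In both cases $\kappa|W|\le20\delta G$, so $D\le-G/2$.

Suppose next that $\kappa\in[1/2,2]$. Then $\kappa|W|\le6\theta V+2Z_\theta$, and (6.3.1) gives
$$\theta V\le2\delta G+\min(\theta p,\theta^2\nu/\delta),\qquad |s-1|V\le2\delta G+\nu(s-1)^2/\delta .$$
This establishes (6.3.2).

Take $\theta=\delta/\sqrt m$, for which $\min(\theta p,\theta^2\nu)\le\sqrt m$. Since $E[H_0;\Omega]\ge c\Theta$ and $E[|D|;\Omega^c]\le C/q$, we get
$$\mathcal E\le-c\Theta+C\sqrt m. \tag{6.3.3}$$
This proves (iii). It also proves (i) when $\Theta\ge K_1\sqrt m$, for a suitable absolute constant $K_1$.

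Let $r\ge C_0m^{3/4}$ with $C_0$ large. By Lemma 6.1.3, it remains to treat the case
$$\Theta<K_1\sqrt m,\qquad T_0<Kq .$$
Here $r>2\Theta$, so $T_0>r$. Therefore
$$r^2/T_0\le2K_1\sqrt m,\qquad T_0\ge C_0^2m/(2K_1). \tag{6.3.4}$$
If $m=p$, then $q\le8p$, and (6.3.4) contradicts $T_0<Kq$. Hence $m=\nu^{2/3}$ and $r^2\ge C_0^2\nu$.

For large $C_0$ and $\nu$, (6.3.4) gives $r^2/T_0\le\eta\min(r,\nu)/32$, that is, $T_0\ge32r/h_1$. So $ED^0\le-cr^2/T_0$, and it suffices to prove
$$E(D-D^0)_+\le C\nu/T_0, \tag{6.3.5}$$
with $C$ independent of $C_0$. On $\Omega$, Lemma 6.1.1 applied at $h_0$ shows that
$$-D^0\le2\langle\varepsilon,g^0\rangle\le C(\chi r^2/T+Z_\theta). \tag{6.3.6}$$

The event $\Omega^c$ contributes at most $C/q\le C/T_0$ to (6.3.5). On $\Omega\cap B$, use (6.3.2) and (6.3.6) with $\theta=\delta/\sqrt m$. They bound $(D-D^0)_+$ by a variable of $L^2$ norm at most $Cr$. This event therefore contributes at most $Cre^{-cT_0}\le C/T_0$.

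On $\Omega\setminus B$ we have $T\ge T_0/5$ and $\chi=1$, so $D\ne D^0$ forces $\hat h>h_1$. Put $t=\min(1,T_0/\nu)$. We show that then $G\ge c_1t^2\nu$ for an absolute $c_1>0$. This is clear if $\kappa<1/2$. Otherwise
$$2V\ge\kappa^2R\ge ch_1^2T_0\ge c\min(T_0,\ \nu^2T_0/r^2)\ge ct\nu ,$$
and the assertion follows from (6.3.1).

Choose $\theta=\delta't$, with $\delta'$ a sufficiently small absolute constant. By (6.3.4), $r^2/T_0$ is an arbitrarily small fraction of $t^2\nu$ when $C_0$ and $\nu$ are large. Hence, on $(\Omega\setminus B)\cap\{D\ne D^0\}$, (6.3.2) and (6.3.6) give
$$D-D^0\le-c_1t^2\nu/4+C\{Z_\theta+\nu(s-1)^2\}.$$
We have $P(\nu(s-1)^2>z,\ \Omega)\le2e^{-z/8}$. Together with Lemma 6.1.1, this bounds the contribution of $\Omega\setminus B$ by $Ct^{-1}\exp(-ct^3\nu)$. For $T_0\le\nu$ the bound is at most $C\nu/T_0$. For $T_0>\nu$ it is at most $Ce^{-c\nu}\le C/q\le C/T_0$. This proves (6.3.5). □

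### 6.4. Proof of Theorem 3.1 (ii) and Theorem 4.1 (ii)

For $\hat\mu$ and $\bar\mu$ let $k=p$. For $\tilde\mu$ let $k=\delta m$, where $\delta\le1/128$ is a new small constant. Put
$$\Delta=\sqrt k+k^2/(\nu+k).$$
We shall prove $\sup\mathcal E\ge c\Delta$. By taking the constant in the hypothesis on $r$ small enough, we may assume that $r^2/(k\Delta)$ is as small as we wish. Since $r\ge1$, both $k$ and $k/r$ are then as large as we wish.

*The prior.* Define $h_*\in(0,\infty]$ by $N(h_*)=k$, and put $\alpha_i=a_i(h_*)$. By (6.1.2), $1-\alpha_1\le r/k$. For a large absolute constant $A$, let
$$Y=k+A\sqrt k+\frac{k^2}{2(\nu+k)}\le2k .$$
Fix $\mu_1=\sqrt Y/\alpha_1$, and draw $\mu_i\sim N(0,\alpha_i^{-1}-1)$ independently for $i\ge2$. Then the $z_i=\sqrt{\alpha_i}\,y_i$, $i\ge2$, are independent standard normal variables, and $E(\varepsilon_i\mid y,s)=\alpha_iy_i$. Put
$$w=\alpha_1y_1=\sqrt Y+\alpha_1\varepsilon_1,\qquad Q=\sum_{i\ge2}\alpha_iz_i^2,\qquad U=\sum_{i\ge2}\frac{z_i^2}{\lambda_i},\qquad \rho_i=\frac{\kappa a_i(\hat h)}{\alpha_i}.$$
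The prior average of $\mathcal E$ is the expectation of
$$\bar D=E(D\mid y,s)=(\rho_1w-\varepsilon_1)^2-\varepsilon_1^2+\sum_{i\ge2}(1-\rho_i)^2\alpha_iz_i^2-Q. \tag{6.4.1}$$

*A typical event.* Let $L=k/(2r)\ge2$ and $I=\{i:\lambda_i\alpha_i\ge L\}$. Then $1\notin I$ and $\sum_{i\notin I}\alpha_i\le Lr=k/2$. Let $\Gamma$ be the event that
$$|\varepsilon_1|\le\sqrt k/2,\qquad Q\le2k,\qquad \sum_{i\in I}\alpha_iz_i^2\ge k/4 .$$
For $\tilde\mu$ require also that $s\le2$ and that $\sum_{i\ge2}a_iz_i^2\ge N/4$ for all $h\ge h_*$. Chernoff bounds and (6.1.5) give $P(\Gamma^c)\le Ce^{-ck}$. Since $\bar D\ge-\varepsilon_1^2-Q$, we have $E[\bar D;\Gamma^c]\ge-C$. On $\Gamma$, $\sqrt k/2\le w\le2\sqrt k$.

On $\Gamma$ we also have $\kappa\ge1-\zeta$, where $\zeta=0$ for $\hat\mu$ and $\bar\mu$, and $\zeta=256k/\nu$ for $\tilde\mu$. In the last case it is enough to check that $N(\hat h)\le256k$, which is clear if $\hat h<h_*$. If $\hat h\ge h_*$, the Cauchy–Schwarz inequality gives
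$$R\ge\Big(\sum_{i\ge2}a_iz_i^2\Big)^2\Big/(sQ)\ge N^2/(64k),$$
and the bound follows from (6.1.3) and $k\le\nu/128$.

*Small $\hat h$.* Let $J=384$. If $\hat h\le J$, then $\rho_i\alpha_i\le(1+J)\rho_1/\lambda_i$. Hence on $\Gamma$,
$$\bar D\ge\tfrac12\rho_1^2w^2-2\varepsilon_1^2-2(1+J)\rho_1U\ge-2\varepsilon_1^2-CU^2/k. \tag{6.4.2}$$
Note that $EU^2\le3r^2$.

*Large $\hat h$.* Suppose $\hat h>J$, and put $v=(1/\hat h-1/h_*)_+\le1/J$. When $v>0$, $\rho_i=\kappa/(1+v\lambda_i\alpha_i)$. When $v=0$, $\rho_1\ge\kappa$. So $1-\rho_1\le\zeta+v$ on $\Gamma$. Since
$$\rho_1w-\varepsilon_1=\sqrt Y-(1-\alpha_1)\varepsilon_1-(1-\rho_1)w,$$
we have on $\Gamma$
$$(\rho_1w-\varepsilon_1)^2\ge Y-3r|\varepsilon_1|/\sqrt k-6k(1-\rho_1)_+ .$$
If $\rho_1<1$ and $v>0$, then $\rho_i\le(1+v)/(1+vL)$ for $i\in I$. Thus $1-\rho_i\ge\min(1,vL)/4$, and the sum in (6.4.1) is at least $k\min(1,vL)^2/64$. By the choice of $J$,
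$$k\min(1,vL)^2/64-6kv\ge-576k/L^2=-Cr^2/k .$$
In all cases, therefore, on $\Gamma\cap\{\hat h>J\}$,
$$\bar D\ge Y-Q-C(\varepsilon_1^2+r^2/k+k\zeta).$$
Combining this with (6.4.2),
$$E\bar D\ge E[\,Y-Q;\ \Gamma,\ \hat h>J\,]-C(1+r^2/k+k\zeta). \tag{6.4.3}$$

*The probability of a large $\hat h$.* Consider
$$\Gamma'=\{1\le s\le2,\quad Q\le k+\sqrt k,\quad -A/2-3\le\alpha_1\varepsilon_1\le-A/2-2\}.$$
The three conditions are independent. The first has probability bounded below uniformly in $\nu$. The second has probability at least $1/3$ by Cantelli's inequality, because $EQ\le k$ and $\operatorname{Var}Q\le2k$. As $\alpha_1\ge0.99$, it follows that $P(\Gamma')\ge ce^{-A^2/7}$, with $c$ independent of $A$.

On $\Gamma'$, for large $k$, we have $k/4\le w^2\le Y-(A+2)\sqrt k$. Hence
$$R(h_*)\le2k-\sqrt k+\frac{k^2}{2(\nu+k)},\qquad \Phi(h_*)-\nu\ge\frac{\nu\sqrt k+k^2/2}{3(\nu+k)}\ge\frac{\Delta}{12}.$$
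For $0<h\le J$, the Cauchy–Schwarz inequality gives
$$\Phi(h)-\nu\le N^2/R\le2(1+J)^2r^2/w^2<\Delta/12 .$$
Thus $\hat h>J$ on $\Gamma'$. Moreover $Y-Q\ge\Delta/2$ there.

Finally, $Ee^{u(Q-k)}\le\exp\{ku^2/(1-2u)\}$ for $0<u<1/2$. Taking $u=A/(2\sqrt k)$ gives $E(Q-Y)_+\le\sqrt k\,e^{-A^2/5}$ for large $k$. The expectation on the right of (6.4.3) is therefore at least
$$\tfrac12\Delta\big(ce^{-A^2/7}-Ce^{-ck}\big)-\sqrt k\,e^{-A^2/5}.$$
Fix $A$ so large that this exceeds $c\Delta$ for all large $k$. Next fix $\delta$ so small that the term $k\zeta\le256\delta^{3/2}\sqrt k$ is absorbed. The remaining terms of (6.4.3) are absorbed by the hypothesis on $r$. Hence $\sup\mathcal E\ge E\bar D\ge c\Delta$. □

### 6.5. Proof of Theorem 3.2

The $C_L$ rule maximizes $2N-R$, with $s=\kappa=1$. In Sections 6.1, 6.2 and 6.4, replace $\Phi-\nu$ by $2N-R$, $1/\nu$ by 0, and $n/\nu$ by 1. The steps involving the criterion become the following.

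- (6.1.3) is $R\le2N$, and (6.1.4) follows from $2N-R\ge5u/6$.
- In Lemma 6.1.2, $h_1=\eta$ and $F=\log(\dot R/2\dot N)$.
- In Section 6.2, $R-2N=-H$.
- In Section 6.4, $k=p$ and $\Delta=\sqrt p$. On $\Gamma'$ we have $2N-R\ge\sqrt p$ at $h_*$, while $2N-R\le N^2/R$ for every $h>0$.

All other steps are unchanged. □

### 6.6. Proof of Theorem 5.1

Under (A) the condition number is bounded, so $r$ is of order $n$. Part (i) follows from Theorem 4.1.

*The limiting problem.* In this subsection let $\lambda_i$ denote the eigenvalues of $X'X/n$, scale $h$ accordingly, and put $\omega=\sqrt\gamma$. Consider a sequence with $\|\mu\|^2=O(n)$. Along a subsequence, the measure putting mass $\mu_i^2/n$ at $(1+\gamma-\lambda_i)/(2\omega)$ converges weakly to a finite measure $\pi$ on $[-1,1]$.

Let $t=\lim p^{-1}\operatorname{tr}M(h)\in[0,1]$. The Marchenko–Pastur equation states that $ht=(1-t)(1-\gamma t)$. Thus $t=0$ corresponds to $h=\infty$, and $(\nu+N)/n\to1-\gamma t$. Differentiating the equation and using $\sum a_i^2=N-\dot N$, we get
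$$\Big(\nu+\sum a_i^2\Big)\Big/n\to\frac{(1-\gamma t)^2}{1-\gamma t^2}.$$
Set
$$b(t)=\int\frac{(1-t)^2}{(1-2\omega\xi t+\gamma t^2)^2}\,d\pi(\xi).$$
Then $\mathrm{GCV}(h)$ and $n^{-1}(sR-2N-2W)$ converge in probability, uniformly in $h\in[0,\infty]$, to
$$\psi(t)=\frac1{1-\gamma t^2}+b(t),\qquad d(t)=(1-\gamma t)^2b(t)-\frac{\gamma(1-t)(1+t-2\gamma t^2)}{1-\gamma t^2}.$$
For the means, uniformity holds because the functions $\lambda\mapsto h/(h+\lambda)$ are equicontinuous near the limiting spectrum. The random parts involve $\sum a_i^j\mu_i\varepsilon_i$ and $\sum a_i^j(\varepsilon_i^2-1)$, $j=1,2$. These are uniformly $O_P(\sqrt n)$ by partial summation and Kolmogorov's inequality.

Since $D/n$ is bounded in $L^2$, every limit point of $\mathcal E/n$ lies between the least and greatest values of $d$ on the compact set of minimizers of $\psi$.

*Proof of (ii).* Suppose $\mathcal E\ge0$ along a sequence. Lemma 6.1.3 forces $T_0<Kq$, so $\|\mu\|^2=O(n)$. It suffices to show that $d(t)<0$ at each minimizer $t$ of $\psi$.

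Because $\psi'(1)>0$, we have $t<1$ and $\psi'(t)\ge0$. The logarithmic derivative of the integrand in $b$ is largest at $\xi=1$, so
$$-b'(t)\ge\frac{2(1-2\omega+\omega t)}{(1-t)(1-\omega t)}\,b(t).$$
Consequently
$$b(t)\le\frac{\gamma t(1-t)}{(1-\gamma t^2)(1+\omega t)(1-2\omega+\omega t)} .$$
Thus $d(t)<0$ will follow from
$$t<(1+\omega t)(1-2\omega+\omega t)(1+t-2\gamma t^2).$$
The product of the first two factors is nonincreasing in $\omega$, and $\omega<0.45$. The right side is therefore at least
$$(1+0.45t)(0.1+0.45t)(1+0.6t)\ge0.1+0.555t+0.4995t^2 .$$
This exceeds $t$, because $0.445^2<4(0.1)(0.4995)$.

*Proof of (iii).* Take $\mu_1^2=\rho n$ and $\mu_i=0$ for $i\ge2$, so that $b(t)=\rho(1-t)^2/(1-\omega t)^4$. At $\rho=\gamma$,
$$\frac{\psi(t)-\psi(0)}{\gamma}=\frac{t^2}{1-\omega^2t^2}+\frac{(1-t)^2}{(1-\omega t)^4}-1. \tag{6.6.1}$$
The right side increases with $\omega$. At $\omega=1/2$, with $z=t/(2-t)$, it equals
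$$\frac{z^2\{4-(2-z^2)(1+2z)\}}{1+2z}.$$
This is positive for $0<z\le1$, since $(2-z^2)(1+2z)\le98/27$.

For $\omega>1/2$, then, (6.6.1) is positive on $(0,1]$ and has derivative $4\omega-2>0$ at zero. Hence $(\psi(t)-\psi(0))/t$ is bounded away from zero, and $t=0$ remains the unique minimizer for some $\rho>\gamma$. For that $\rho$, $\mathcal E/n\to d(0)=\rho-\gamma>0$. □
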